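# A Universal Finite-Length Threshold for Iterative Decoding of Product Codes and Sparse Fourier Transforms

Claude

*Autonomous unpublished manuscript*

***Abstract*— Janakiraman, Emmadi, Narayanan and Ramchandran derived, under an independence assumption, a threshold $c_{d,t}$ for iterative decoding of $d$-dimensional product codes with $t$-error correcting components. We remove the assumption and the product structure, prove a converse, and bound the width of the transition. Fix $d\ge2$ and $t\ge1$ with $(d,t)\ne(2,1)$, and suppose there are no miscorrections. Take any code with $n$ components in which every symbol is protected $d$ times, the component lengths agree up to a fraction $\kappa$, and two components share at most a fraction $\kappa$ of their symbols. Let each component carry a bounded mean number $M$ of random errors, with $|M-c_{d,t}|\gg(\kappa\log^{d+2}n)^{1/2}$. With high probability, the decoder leaves $o(n)$ errors if $M<c_{d,t}$ and fails if $M>c_{d,t}$. For this class the width is optimal up to the logarithmic factor. For product codes with nearly equal sides, all errors are corrected with high probability below the window, and we find the exact asymptotic failure probability when the components are lines.**

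## I. Introduction

Suppose that a signal of length $N$ has only $K$ non-zero Fourier coefficients, at random locations. The FFAST algorithm of Pawar and Ramchandran [2] sub-samples the signal in $d$ ways and peels the coefficients off the aliased spectra. Janakiraman et al. [1] identified this procedure with iterative decoding of a $d$-dimensional product code of side about $P$. Extending an analysis of Justesen and Høholdt [3], they arrived at the following result [1, Theorems 6 and 8]. If the components correct $t$ errors and carry $M$ errors on average, decoding succeeds as $P\to\infty$ whenever

$$M<c_{d,t}=\min_{y>0}\frac{y}{\pi(y)^{d-1}},\qquad \pi(y)=\sum_{i\ge t}\mathrm e^{-y}\frac{y^i}{i!}.$$

Their derivation assumes that the errors removed in one dimension are spread at random over the others. It gives no converse and no failure probability, and it does not say how close $M$ may be to the threshold at a given length.

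Rigorous results are known for several related models. Pawar and Ramchandran bound the failure probability of their designs, which have $t=1$, by $O(1/K)$. For uniformly random graphs and hypergraphs the threshold is that of the $(t+1)$-core [4], [5]. Its window is determined in [6] for graphs and in [7] for hypergraphs with $t=1$. These window results use the fact that the remaining edges stay uniformly matched, which fails in a structured code. For structured codes with $d=2$, Häger et al. [8] justify density evolution for a fixed number of iterations. Cores of inhomogeneous random graphs and of percolated dense graphs are treated in [9], [10]. The closest model to a product code with $d\ge3$ is the random simplicial complex, whose threshold for $t=1$ was found in [11], [12]. The results in [8]–[12] hold $M$ fixed.

In this paper we locate the transition, from both sides, for every nearly regular code whose components have small overlaps. We need no symmetry, expansion or girth. For fixed $(d,t)\ne(2,1)$ and a decoder that does not miscorrect, Theorem 10 places the transition within about $(\kappa\log^{d+2}n)^{1/2}$ of $c_{d,t}$. Here $n$ is the number of components and $\kappa$ bounds their relative overlap and irregularity. The factor $\sqrt\kappa$ cannot be improved. The proof follows the decoder for up to a power of $1/\kappa$ iterations, far beyond the depth at which neighbourhoods are trees.

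For a general code, our conclusion below the threshold is that $o(n)$ errors remain. For both product codes of [1], with sides $P-O(1)$, we show that none remain. When the components are lines, we also find the exact error floor. For such codes with $d\ge3$, decoding succeeds even when $c_{d,t}-M$ is only slightly larger than $(\log P)^d/P$.

## II. System Model

Fix $d\ge2$ and $t\ge1$ with $(d,t)\ne(2,1)$, and write $c=c_{d,t}$. We call the component codes *checks*.

**Definition 1:** An $(n,\Delta,\kappa)$-*code* has a set $V$ of $n$ checks and a set $E$ of symbols such that

1) every symbol lies in exactly $d$ checks;
2) every check $v$ contains $\Delta_v\in[(1-\kappa)\Delta,\Delta]$ symbols;
3) two distinct checks share at most $\kappa\Delta$ symbols.

We also write $e$ for the set of checks of a symbol $e$. Conditions 1)–3) give $\Delta\ge1/\kappa$ and $n\ge1/\kappa$.

The error pattern $S\subset E$ contains each symbol independently with probability $p=M/\Delta$. As in [1], a check with at most $t$ errors corrects them, and any other check does nothing. Thus $S_0=S$, and $S_{j+1}$ is obtained by deleting every symbol that lies in a check with at most $t$ symbols of $S_j$. A *stopping set* is a non-empty set of symbols that meets each check in zero or at least $t+1$ symbols. The final pattern $S_\infty$ is the union of the stopping sets in $S$, so it does not depend on the schedule. Decoding *fails* if $S_\infty\ne\emptyset$.

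We consider sequences of codes with $M$ bounded, and put

$$\omega=\sqrt{\kappa\log^{d+2}n},\qquad \epsilon=|M-c|.$$

Implied constants depend only on $d$, $t$ and the bound on $M$. A quantity is *negligible* if it is $O(n^{-A})$ for every fixed $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## III. Product Codes and FFAST Designs

Let the symbols be the cells of a $P_1\times\dots\times P_d$ array, with $P=\max P_i$ and $P_i=P-O(1)$.

### A. Less-sparse regime

In the *line code* the checks are the axis-parallel lines. Here $\Delta=P$, $n\sim dP^{d-1}$ and $\kappa=\Theta(1/P)$.

### B. Very-sparse regime

In the *hyperplane code* the checks are the axis-parallel hyperplanes. Here $\Delta=P^{d-1}$, $n\sim dP$ and $\kappa=\Theta(1/P)$.

### C. Other sub-sampling patterns

Suppose that stage $i$ of FFAST aliases the spectrum modulo a divisor $n_i$ of $N$, where $n_1\le\dots\le n_d$. The symbols are the frequencies, the checks are the residue classes, and $t=1$. Definition 1 holds with $\Delta=N/n_1$ and

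$$\kappa=\max\Big\{1-\frac{n_1}{n_d},\ \max_{i\ne j}\frac{\gcd(n_i,n_j)}{n_1}\Big\}.$$

For continuously distributed amplitudes there are almost surely no miscorrections [2].

## IV. Density Evolution and Thresholds

In this section we assume $\epsilon/\omega\to\infty$. Let $\gamma=\epsilon$ if $M<c$ and $\gamma=\sqrt\epsilon$ if $M>c$. Put

$$\ell=\lceil\log n\log\log n\rceil,\qquad R=2\ell,\qquad T=\lceil\ell/\gamma\rceil,\qquad \xi=\omega/\gamma .$$

Then $\mathrm e^{-\Omega(\ell)}$ is negligible, while $T$ and $1/\omega$ are at most polynomial in $n$. Also $\xi\to0$ and $\omega=O(\xi)$, and $\xi=o(\gamma)$ when $M>c$. The definition of $\omega$ gives

$$\kappa\ell^{d+1}/\omega=o\big(\omega/\sqrt{\log n}\big).\tag{1}$$

We often use that a binomial law with at most $\Delta$ trials of probability at most $p$ is within $O(\kappa)$, in total variation, of the Poisson law with the same mean.

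### A. The fixed point

Let $h=\pi^{d-1}$. If $M<c$, put $\rho=0$ and $\lambda=M/c$. If $M>c$, let $m$ be the largest root of $m=Mh(m)$, and put $\rho=m/M$ and $\lambda=Mh'(m)$. In both cases $\lambda/M$ is bounded away from zero.

**Lemma 2:** We have $1-\lambda=\Theta(\gamma)$. For $y_1,\dots,y_{d-1}\ge0$ with mean $\bar y$,

$$\prod_i\pi(My_i)\le(1-\lambda)\rho+\lambda\bar y.\tag{2}$$

If $M>c$, put $\rho_0=\rho-\xi$ and $x_i=(\rho_0-y_i)_+$. Write $\tilde x=x$ for $x\le\xi$ and $\tilde x=d$ for $x>\xi$. Then, for a constant $c_1>0$,

$$\prod_i\pi(My_i)\ge\rho_0+c_1\omega-\frac1{d-1}\sum_i\tilde x_i.\tag{3}$$

*Proof:* Both $\pi'(y)=\mathrm e^{-y}y^{t-1}/(t-1)!$ and its integral $\pi$ are log-concave. Since $(d,t)\ne(2,1)$, we get $(\log h')''<0$, and $h(y)/y$ tends to zero at $0$ and at $\infty$. At a maximizer $m_*$ of this ratio, $h'(m_*)=h(m_*)/m_*$. By the mean value theorem and Rolle's theorem, $h''$ vanishes at some $y_0<m_*$. Hence $h''>0$ before $y_0$ and $h''<0$ after it.

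For bounded $y\ge m_*$ it follows that $h-yh'=\Theta(y-m_*)$ and $y/h-c=\Theta((y-m_*)^2)$. Thus $1-\lambda=\Theta(\sqrt\epsilon)$ when $M>c$. The tangent to $h$ at $m$ lies above $h$ on $[y_0,\infty)$ and at $0$, hence everywhere. When $M<c$, use $h(y)\le y/c$ and $1-\lambda=\epsilon/c$ instead. Log-concavity gives $\prod\pi(My_i)\le h(M\bar y)$, which proves (2).

If some $x_i>\xi$, the right side of (3) is negative. Otherwise decrease each $y_i$ to $\rho_0-x_i\in[\rho-2\xi,\rho]$. On this cube each partial derivative of the product is at most $(\lambda+O(\xi))/(d-1)\le(1-c_1\gamma)/(d-1)$. The product equals $\rho$ at $(\rho,\dots,\rho)$, and $\gamma\xi=\omega$, so (3) follows. ■

### B. Upper bound

The following form of sprinkling separates a local event from an arbitrary increasing one.

**Lemma 3:** Let $\Pi_1,\dots,\Pi_k$ be i.i.d. random sets, let $F\ge0$ be increasing, and let $W$ take values in $[0,1]$ with $g=\mathbb EW(\Pi_1)>0$. Then

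$$\mathbb E[F(\Pi_1)W(\Pi_1)]\le\frac{g}{1-(1-g)^k}\,\mathbb EF(\Pi_1\cup\dots\cup\Pi_k).$$

*Proof:* Take expectations in $F(\bigcup_i\Pi_i)\ge\sum_iF(\Pi_i)W(\Pi_i)\prod_{j<i}(1-W(\Pi_j))$. ■

For $B\subset V$, let $a_j(e,B)=a_j(e,B;S)$ indicate that $e$ survives $j$ rounds when the decoder starts from $S\cup\{e\}$ and the checks in $B$ are switched off. This function increases with $S$ and $B$. It does not depend on whether $e\in S$, or on the symbols $f\subset B$.

Under the law $\mathbb P_B$, symbols belong to $S$ independently. A symbol $f\subset B$ has probability one, and any other symbol has probability $pR^{|f\cap B|}$. These laws increase with $B$, and $\mathbb P_\emptyset$ is the true law.

For a pair $(e,B)$ with $e\not\subset B$, write $B'=B\cup e$ and $U=e\setminus B$. For $u\in U$ let $I_u=\{f:f\cap B'=\{u\}\}$, and let $I=\bigcup_uI_u$. Let $J$ consist of the remaining symbols, other than $e$, that meet $U$. Then

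$$\eta(e,B):=\kappa+R^{d-1}|J|/\Delta=O(\kappa\ell^{d-1}|B'|).\tag{4}$$

By monotonicity,

$$a_{j+1}(e,B)\le\prod_{u\in U}\mathbf 1\Big\{\sum_{f\in S\setminus\{e\},\,f\ni u}a_j(f,B')\ge t\Big\}.\tag{5}$$

**Lemma 4:** Let $F$ be an increasing function of $S$ with values in $[0,1]$, and put

$$\Lambda_j(e,B)=\mathbb E_B\big[F(S\cup\{e\})(1+a_j(e,B))\big].$$

Suppose that $|e\cap B|=1$, and that $\mathbb E_{B''}F\le\varphi$ whenever $B''\supset B$ and $|B''\setminus B|\le2d$. Then

$$\Lambda_{j+1}(e,B)\le\big((1-\lambda)(1+\rho)+O(\eta)\big)\varphi+\frac{\lambda}{(d-1)\Delta}\sum_{f\in I}\Lambda_j(f,B').$$

*Proof:* Let $\Pi_0=S\cap I$, and let $\Pi_1,\dots,\Pi_R$ be independent copies of it. Put

$$H_r=(S\setminus I)\cup\{e\}\cup\Pi_1\cup\dots\cup\Pi_r.$$

The law of $H_R$ is dominated by $\mathbb P_{B'}$. Write $a_f(H)=a_j(f,B';H)$ and

$$b_r=\frac1{(d-1)\Delta}\sum_{f\in I}\mathbb E\big[F(H_R\cup\{f\})(1+a_f(H_r))\big].$$

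Then $0\le b_0\le\dots\le b_R\le2\varphi$, and $\lambda b_R$ is at most the last term in the lemma.

Fix $r\le\ell$. Let $G$ indicate that every $u\in U$ contains at least $t$ symbols $f\in\Pi_0$ with $a_f(H_r)=1$. By (5),

$$1+a_{j+1}(e,B)\le(1+G)+\sum_{f\in\Pi_0}\big(a_f(H_r\cup\Pi_0)-a_f(H_r)\big)+|S\cap J|.$$

Multiply by $F(S\cup\{e\})$, which is at most $F(H_r\cup\Pi_0)$, and take expectations. In the last two terms, condition on the presence of the symbol being counted. The third term contributes $O(\eta)\varphi$. The second contributes at most $(d-1)M(b_{r+1}-b_r)$, because $(H_r,H_r\cup\Pi_0)$ has the law of $(H_r,H_{r+1})$.

Given $H_r$, the counts in $G$ are independent binomials. Since $|I|=(1-O(\eta))(d-1)\Delta$, inequality (2) gives

$$\mathbb E[1+G\mid H_r]\le(1-\lambda)(1+\rho)+O(\eta)+\frac{\lambda}{(d-1)\Delta}\sum_{f\in I}(1+a_f(H_r)).$$

Apply Lemma 3 given $H_r$, with $W=(1+G)/2$ and the copies $\Pi_{r+1},\dots,\Pi_{r+\ell}$. As $2^{-\ell}\le\kappa$, we obtain

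$$\Lambda_{j+1}(e,B)\le\big((1-\lambda)(1+\rho)+O(\eta)\big)\varphi+\lambda b_r+(d-1)M(b_{r+1}-b_r).$$

If $(d-1)M(b_{r+1}-b_r)\le\lambda(b_R-b_r)$ for some $r<\ell$, use that $r$. Otherwise $b_R-b_r$ shrinks by a constant factor at each of $\ell$ steps. Then $b_{\ell+1}-b_\ell\le\mathrm e^{-\Omega(\ell)}\varphi=O(\eta)\varphi$, and we use $r=\ell$. ■

The function $F$ lets us turn this recursion into a tail bound.

**Lemma 5:** (a) If $M<c$, then w.o.p. fewer than $c\xi n$ checks meet $S_T$.

(b) If $M>c$, $u\in B_0$ and $|B_0|=O(T)$, then w.o.p. under $\mathbb P_{B_0}$ we have $\Delta^{-1}\sum_{f\ni u}a_T(f,B_0)<\rho+\xi$.

*Proof:* Let $Y$ be the quantity to be bounded, and let $F$ indicate that the bound fails. Then $F$ is increasing. In (a) put $B_0=\emptyset$. Take $B\supset B_0$ with $|B|=O(\ell^2/\omega)$, and let $\varphi$ be the maximum of $\mathbb E_{B''}F$ over $B''\supset B$ with $|B''\setminus B|\le3dT$.

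By (1) and (4), every $\eta$ below is $o(\omega)$. Applying Lemma 4 $T$ times gives, for $|e\cap B|=1$,

$$\Lambda_T(e,B)\le\big(1+\rho+o(\omega/\gamma)+2\lambda^T\big)\varphi=(1+\rho+o(\xi))\varphi.\tag{6}$$

The same bound holds when one check is added to $B$.

In case (b), all but $O(\kappa|B|\Delta)$ symbols of $u$ meet $B$ only in $u$. Hence

$$(1+\rho+\xi)\mathbb E_BF\le\mathbb E_B[F(1+Y)]\le(1+\rho+o(\xi))\varphi .$$

In case (a), take $e$ disjoint from $B$ and $v\in e$. Then (6) for $B\cup\{v\}$ gives

$$\mathbb E_B[F(S\cup\{e\})a_T(e,\emptyset)]\le(1+o(\xi))\varphi-\mathbb E_BF.$$

The checks of $B$, together with the checks of the errors that meet $B$, contribute $O(|B|R^{d-1})\varphi=o(\omega n)\varphi$ to $\mathbb E_B[FY]$. Since $dp|E|\le cn$,

$$c\xi n\,\mathbb E_BF\le\mathbb E_B[FY]\le cn\big((1+o(\xi))\varphi-\mathbb E_BF\big).$$

In both cases $\mathbb E_BF\le(1-\xi/3)\varphi$. Start at $B_0$ and apply this $\lceil\ell/\xi\rceil$ times, passing each time to a maximizing set. The sets have size $O(T\ell/\xi)=O(\ell^2/\omega)$, as required. Thus $\mathbb E_{B_0}F\le\mathrm e^{-\ell/3}$. ■

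### C. Lower bound

In this subsection and the next, $M>c$. Let $S^D$ be the set of errors that avoid all checks in $D$, and write $S^u=S^{\{u\}}$. We use messages that delete each check once it is visited, in the manner of Weitz's self-avoiding recursion [13]. Put $\sigma_0=1$ and

$$\tau_j(f,u;S)=\prod_{v\in f\setminus\{u\}}\sigma_j(v;S^u),\qquad \sigma_{j+1}(u;S)=\mathbf 1\Big\{\sum_{f\in S,\,f\ni u}\tau_j(f,u;S)\ge t\Big\},$$

$$y_j(u;S)=\frac1{\Delta_u}\sum_{f\ni u}\tau_j(f,u;S).$$

These functions increase with $S$, and

$$\tau_j(f,u;S)\le a_j(f,\{u\};S),\qquad\prod_{u\in e}\sigma_j(u;S\setminus\{e\})\le a_j(e,\emptyset;S).\tag{7}$$

Indeed, if a left side equals one, the recursion supplies a tree of symbols of depth $j$. Each check in the tree contains its parent symbol and $t$ further distinct symbols. By induction on $i$, the symbols at depth at most $j-i$ survive $i$ rounds.

For $u\ne v$, let $Q(v,u)$ be the number of symbols common to $v$ and $u$, divided by $(d-1)\Delta_v$. Put $Q(v,v)=0$. Then $Q$ is a stochastic matrix with entries at most $2\kappa$. Call $D\subset V$ *light* if $Q(v,D)\le\omega/\sqrt{\log n}$ for every $v$. Set

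$$\beta=4\ell/\xi,\qquad\theta=2d\kappa\beta,\qquad L=4d\beta,\qquad\delta=2L\kappa\ell .$$

By (1), both $T\theta$ and $T\delta$ are $o(\omega/\sqrt{\log n})$.

A *weight on* $D$ is a function $w\ge0$ supported on $D$ whose non-zero values are at least $\mathrm e^{-\ell}$. With $\phi(z)=1-\mathrm e^{-z}$, define

$$\Phi_j(D,w,s)=\mathbb E\,\phi\Big(\sum_vw(v)\,\mathrm e^{\beta(\rho_0-y_j(v;S^D))}\Big),$$

where $S$ has error probability $s/\Delta$.

The next lemma replaces the independence assumption of [1]. It makes one round independent of the earlier ones at the price of a slightly lower error rate. Paying for a local change with a small change of a global parameter is in the spirit of Aizenman and Grimmett [14].

**Lemma 6:** Let $D$ be light, let $w$ be a weight on $D$, and let $M\mathrm e^{-2T\theta}\le s\le M$. Let $D'$ contain each check independently with probability $\delta$, and put

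$$\hat w=(1+36/L)\,wQ,\qquad w'=\mathbf 1_{D'}\cdot(\hat w/\delta+\mathrm e^{-\ell}).$$

Then

$$\Phi_{j+1}(D,w,s)\le\mathbb E_{D'}\Phi_j(D\cup D',w',s\mathrm e^{-\theta})+2\|w\|_1+\mathrm e^{-\ell/2}.$$

*Proof:* *1) Separating the last round.* For two patterns $S,S'$ and $v\in D$, put

$$\sigma(u)=\mathbf 1\Big\{\sum_{f\in S^D,\,f\ni u}\tau_j(f,u;S'^D)\ge t\Big\},\qquad y(v)=\frac1{\Delta_v}\sum_{f\ni v}\ \prod_{u\in f\setminus\{v\}}\sigma(u).$$

Let $Z=\sum_vw(v)\mathrm e^{\beta(\rho_0-y(v))}$. When $S'=S$ we have $\mathbb E\phi(Z)=\Phi_{j+1}(D,w,s)$.

Symbols that meet $D$ do not affect $Z$. Fix a symbol $e$ that avoids $D$, and fix the status of all other symbols in both patterns. Use subscripts $ab$ for the case $\mathbf 1\{e\in S\}=a$, $\mathbf 1\{e\in S'\}=b$. The bit $a$ affects only the $\sigma(u)$ with $u\in e$. The bit $b$ affects only those with $u\notin e$, because $\tau_j(f,u;\cdot)$ ignores the symbols of $u$. Hence, for each $v\in D$,

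$$y_{11}-y_{10}\ge y_{01}-y_{00}\ge0,\qquad0\le y_{1b}-y_{0b}\le2d\kappa .$$

It follows that $Z_{10}-Z_{11}\ge\mathrm e^{-\theta}(Z_{00}-Z_{01})\ge0$ and $Z_{1b}\le Z_{0b}$. Put $\Gamma_a=\phi(Z_{a0})-\phi(Z_{a1})$. Concavity of $\phi$ gives $\Gamma_1\ge\mathrm e^{-\theta}\Gamma_0\ge0$.

If $b=a$, the mean of $\phi(Z)$ is $\mathbb E\phi(Z_{a0})-(s/\Delta)\Gamma_1$. If $b$ is independent of $a$ and has mean $s\mathrm e^{-\theta}/\Delta$, it is $\mathbb E\phi(Z_{a0})-(s/\Delta)\mathrm e^{-\theta}\mathbb E\Gamma_a$, which is at least as large. Making this replacement for each symbol in turn gives

$$\Phi_{j+1}(D,w,s)\le\mathbb E\phi(Z),$$

where now $S'$ is independent of $S$ and has error probability $s\mathrm e^{-\theta}/\Delta$.

*2) Averaging over the last round.* Fix $S'$ and put $x(u)=(\rho_0-y_j(u;S'^D))_+$. Since $D$ is light and $s=M-o(\omega)$, each $u\notin D$ has

$$\mathbb E\sigma(u)\ge\pi\big(My_j(u;S'^D)\big)-o(\omega).$$

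The $\sigma(u)$ increase with $S$, so by Harris's inequality the mean of their product is at least the product of their means. Lightness and (3) give

$$\mathbb Ey(v)\ge\rho_0+(c_1-o(1))\omega-(Q\tilde x)(v).$$

Finner's inequality [15] states that $\mathbb E\prod g_i\le\prod(\mathbb Eg_i^k)^{1/k}$ if the $g_i\ge0$ are functions of independent variables, each of which enters at most $k$ of them. Each symbol enters at most $k=d\kappa\Delta$ terms of $y(v)$. Together with Hoeffding's lemma, this yields

$$\mathbb E\,\mathrm e^{-\beta y(v)}\le\exp\big(-\beta\,\mathbb Ey(v)+O(\beta^2\kappa)\big).$$

As $\beta\kappa=o(\omega)$, Jensen's inequality gives

$$\mathbb E_S\,\phi(Z)\le\phi(\bar Z),\qquad\bar Z=\sum_vw(v)\,\mathrm e^{\beta(Q\tilde x)(v)}.$$

*3) Resampling the weight.* Put $z_u=\hat w(u)\mathrm e^{\beta x(u)}$. We claim that

$$\sum_u\delta\big(1-\mathrm e^{-z_u/\delta}\big)\ge\min(\bar Z,\ell/2).\tag{8}$$

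Let $q_v=\min((Q\tilde x)(v),\xi/2)$. If $w(v)>0$ and $q_v=\xi/2$, then $w(v)\mathrm e^{\beta q_v}\ge\mathrm e^{\ell}$. So we can choose

$$0\le\alpha_v\le(1+36/L)\,w(v)\mathrm e^{\beta q_v}\quad\text{with}\quad\sum_v\alpha_v=(1+36/L)\min(\bar Z,\ell/2)\le\ell .$$

With $\zeta_{vu}=\mathrm e^{\beta(x(u)-q_v)}$ we have $z_u\ge\sum_v\alpha_vQ(v,u)\zeta_{vu}$. The function $\chi(\zeta)=L(1-\mathrm e^{-\zeta/L})$ is increasing and concave, and it vanishes at zero. Also $(L/\delta)\sum_v\alpha_vQ(v,u)\le1$. Therefore

$$\delta\big(1-\mathrm e^{-z_u/\delta}\big)=\frac\delta L\,\chi\Big(\frac{Lz_u}\delta\Big)\ge\sum_v\alpha_vQ(v,u)\chi(\zeta_{vu}).$$

We next check that

$$\chi(\zeta_{vu})\ge1-18/L+\beta(\tilde x(u)-q_v).$$

If $\zeta_{vu}\ge L$, the left side is at least $L/2\ge1+d\beta$. If $\zeta_{vu}<L$, then $x(u)\le\xi$, since otherwise $\zeta_{vu}\ge\mathrm e^{2\ell}>L$. The right side is then $1-18/L+\log\zeta_{vu}$. Now $\chi(\zeta)\ge\zeta-\zeta^2/(2L)$. This is at least $1+\log\zeta-18/L$ for $\zeta\le6$, and at least $\zeta/2\ge1+\log\zeta$ for $6\le\zeta\le L$.

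Summing over $u$ and using $(Q\tilde x)(v)\ge q_v$ bounds the left side of (8) below by $(1-18/L)\sum\alpha_v$. This proves (8).

By (8),

$$\phi(\bar Z)\le\mathbb E_{D'}\,\phi\Big(\sum_{u\in D'}z_u/\delta\Big)+\mathrm e^{-\ell/2}.$$

Finally, monotonicity gives $\mathrm e^{\beta x(u)}\le1+\exp\big(\beta(\rho_0-y_j(u;S'^{D\cup D'}))\big)$. Since $\phi$ is 1-Lipschitz, the terms equal to 1 cost at most $\|\hat w\|_1\le2\|w\|_1$ in expectation. Averaging over $S'$ completes the proof. ■

**Lemma 7:** If $v\in D_0$, $|D_0|=O(T)$ and $j\le2T$, then w.o.p. $y_j(v;S^{D_0})\ge\rho-2\xi$.

*Proof:* Apply Lemma 6 $j$ times, starting with $D=D_0$, $w=\mathrm e^{-\ell}\mathbf 1_{\{v\}}$ and $s=M$. A check outside $D_0$ enters the final set $D$ with probability at most $2T\delta$. So each $Q(u,D)$ is a sum of independent terms of size at most $2\kappa$, with mean $o(\omega/\sqrt{\log n})$. By Chernoff's bound, all the sets are light w.o.p. When one is not, we bound $\Phi$ by 1.

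Since $T/L=O(1)$, at every step $\mathbb E\|w\|_1=O(Tn\,\mathrm e^{-\ell})$. At the end $y_0=1$, so $\Phi_0\le\|w\|_1$. Hence the initial value $\Phi_j$ is negligible. If $y_j(v;S^{D_0})<\rho_0-\xi$, the argument of $\phi$ in that value exceeds $\mathrm e^{3\ell}$. This event therefore has negligible probability. ■

### D. Termination

It remains to show that the decoder halts within the $2T$ rounds that we control. For a pair $(e,B)$ with $e\not\subset B$, a set $B^*\supset B'$ and $u\in U$, put

$$N_u^-=\sum_{f\in S\cap I_u}\tau_{2T}(f,u;S^{B'}),\qquad N_u^+=\sum_{f\in S\setminus\{e\},\,f\ni u}a_T(f,B^*).$$

**Lemma 8:** Let $|B^*|=O(T)$. Under $\mathbb P_B$, w.o.p. the conditional law of $(N_u^-,N_u^+)_{u\in U}$ given $S^U$ is within $O(\xi)$, in total variation, of the law of $(N_u,N_u)_{u\in U}$. Here the $N_u$ are independent Poisson variables of mean $m$.

*Proof:* Given $S^U$, the $N_u^-$ are independent binomials. The pattern $S^{B'}$ has its true law, so by Lemma 7 and (4) their means are w.o.p. at least $m-O(\xi)$. The law $\mathbb P_B$ is dominated by $\mathbb P_{B^*}$. Hence Lemma 5(b), Markov's inequality and (4) show that w.o.p. $\mathbb E_B[N_u^+\mid S^U]\le m+O(\xi)$. By (7), $N_u^-\le N_u^+$. So both means are $m+O(\xi)$, and the two counts differ with conditional probability $O(\xi)$. ■

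**Lemma 9:** W.o.p. $S_{2T}=S_\infty$.

*Proof:* A late correction is the end of a long chain of corrections. We define events $\mathcal C_k(e,B)$, for $e\not\subset B$, that cover such chains. The event $\mathcal C_0$ always holds. The event $\mathcal C_{k+1}(e,B)$ holds if some $g\in S\cap(I\cup J)$ with $g\not\subset B'$ satisfies the following two conditions.

1) $\mathcal C_k(g,B')$ holds.
2) If $|U|=d-1$ and $g\in I_v$, then the counts computed from $S\setminus\{g\}$ with $B^*=B'\cup g$ obey
$$N_v^-\le t-1\le N_v^+,\qquad N_u^+\ge t\quad(u\in U\setminus\{v\}).\tag{9}$$

By induction, $\mathcal C_k(e,B)$ does not depend on the status of $e$ or of any symbol $f\subset B$. It is also increasing in the symbols that meet $B$, because the lower counts ignore those symbols.

Suppose that $e_0\in S_{2T}\setminus S_{2T+1}$. Given $e_i\in S_{2T-i}\setminus S_{2T-i+1}$, choose $v_i\in e_i$ with at most $t$ symbols of $S_{2T-i}$. This check lies on none of $e_0,\dots,e_{i-1}$, since those symbols survive longer. For $i<T$, every check of $e_i$ has at least $t+1$ symbols of $S_{2T-i-1}\subset S_T$. So $v_i$ contains some $e_{i+1}\in S_{2T-i-1}\setminus S_{2T-i}$.

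Take $e=e_i$, $B=e_0\cup\dots\cup e_{i-1}$ and $g=e_{i+1}$. When condition 2) applies, $v=v_i$, and the previous paragraph gives the bounds on the upper counts. The check $v_i$ is idle during the first $2T-i$ rounds. By (7), the symbols counted by $N_{v_i}^-$ therefore lie in $S_{2T-i}\setminus\{e_i\}$, and there are at most $t-1$ of them. Thus $\mathcal C_T(e_0,\emptyset)$ holds.

Let $\mu_k'$ be the maximum of $\mathbb P_B(\mathcal C_k(e,B))$ over pairs with $|B|\le d(T-k)$. Let $\mu_k$ be the same maximum restricted to $|e\cap B|=1$, with an empty maximum read as zero.

Take a pair with $|e\cap B|=1$ and a symbol $g\in I$. By Lemma 8, w.o.p. the conditional probability of (9) given $S^U$ is

$$\pi'(m)\pi(m)^{d-2}+O(\xi)=\frac{\lambda}{(d-1)M}+O(\xi).$$

Apply Lemma 3 given $S^U$, with $R$ copies of the errors that meet $U$. Let $W$ indicate (9) and let $F$ indicate $\mathcal C_k(g,B')$. The enlarged pattern is dominated by $\mathbb P_{B'}$. Summing over $g$, and using (4) for $g\in J$, gives

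$$\mu_{k+1}\le(\lambda+O(\xi))\mu_k+o(\omega)\mu_k'+\nu,$$

where $\nu$ is negligible. For a general pair, dropping (9) gives $\mu_{k+1}'\le dM\mu_k+o(\omega)\mu_k'$.

Since $\xi=o(\gamma)$, the quantity $\mu_k+\omega\mu_k'$ contracts by a factor $1-\Omega(\gamma)$ at each step, up to the term $\nu$. So $\mu_T'$ is negligible, and $\mathbb P(S_{2T}\ne S_{2T+1})\le p|E|\mu_T'\le Mn\mu_T'$. ■

### E. The threshold

**Theorem 10:** Fix $d\ge2$ and $t\ge1$ with $(d,t)\ne(2,1)$. Consider any sequence of $(n,\Delta,\kappa)$-codes with $M$ bounded and

$$\frac{\epsilon}{\omega}=\frac{|M-c_{d,t}|}{\sqrt{\kappa\log^{d+2}n}}\to\infty .$$

(a) If $M<c_{d,t}$, then w.o.p., after $O(\epsilon^{-1}\log^2n)$ rounds, all but $O(n\omega/\epsilon)$ checks are free of errors and $o(n)$ errors remain.

(b) If $M>c_{d,t}$, then w.o.p. the decoder halts within $O(\epsilon^{-1/2}\log^2n)$ rounds and fails. Moreover, with $m$ the largest root of $m=M\pi(m)^{d-1}$,

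$$\frac{\mathbb E|S_\infty|}{\mathbb E|S|}=\pi(m)^d+O\big(\omega/\sqrt\epsilon\big).$$

*Proof:* (a) The count of checks is Lemma 5(a). The probability that some set of at most $c\xi n$ checks contains at least $\alpha n$ errors is at most $2^n(\mathrm eMc\xi/\alpha)^{\alpha n}$. This is negligible for $\alpha=(\log(1/\xi))^{-1/2}=o(1)$.

(b) Halting is Lemma 9. Take $B=\emptyset$ and $B^*=e$. By (5) and (7),

$$\prod_{u\in e}\mathbf 1\{N_u^-\ge t\}\le a_{2T}(e,\emptyset)\le\prod_{u\in e}\mathbf 1\{N_u^+\ge t\}.$$

Lemma 8 gives $\mathbb E|S_{2T}|=(\pi(m)^d+O(\xi))\mathbb E|S|$. By Lemma 9 and Cauchy–Schwarz, $\mathbb E|S_{2T}\setminus S_\infty|$ is negligible. This proves the formula.

To prove failure w.o.p., first draw a sub-pattern $S'\subset S$ with parameter $c+\epsilon/2$. Call $u$ *saturated* if $\sigma_{2T}(u;S')=1$. Apply Lemma 7 at this parameter with $D_0=\{v\}$. W.o.p. every check $v$ has $\Omega(\Delta)$ symbols whose other checks are all saturated. Hence $\Omega(n)$ checks are saturated, and $\Omega(n\Delta)$ symbols have all $d$ checks saturated. W.o.p. only $O(n)$ of these symbols lie in $S'$.

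Each of the others joins $S$ independently with probability at least $\epsilon/(2\Delta)$, and by (7) it then lies in $S_{2T}$. None joins with probability $\mathrm e^{-\Omega(\epsilon n)}$, which is negligible because $\omega n\ge\sqrt n$. Lemma 9 finishes the proof. ■

The factor $\sqrt\kappa$ is necessary for every $d$ and $t$ covered by the theorem. The hyperplane code has $n=\Theta(1/\kappa)$, and near the threshold $|S|$ is binomial with mean $\Theta(n)$. Changing $M$ by $o(\sqrt\kappa)$ therefore changes the law of $S$ by $o(1)$ in total variation. No such change can move the failure probability from near zero to near one.

## V. Complete Decoding of Product Codes

Throughout this section the sides are $P_i=P-O(1)$, the parameter $M$ is bounded, and $\omega=\Theta(P^{-1/2}(\log P)^{d/2+1})$.

### A. Less-sparse regime

Call two cells adjacent if they share a line. The connected components of a stopping set are again stopping sets. The next lemma plays the role of the count of small cores in [11].

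**Lemma 11:** There is a constant $\alpha>0$ with the following property. For every $A$ there is an $s_0$ such that, in the line code, $S$ contains a connected stopping set of size in $[s_0,\alpha P^{d-1}]$ with probability $O(P^{-A})$.

*Proof:* A connected stopping set of size $s$ has minimum degree at least $dt\ge3$. Every connected graph on $s$ vertices with minimum degree at least three has a spanning tree with at least $s/4$ leaves [16].

For each cell, designate one neighbour in the set on each of its $d$ lines. Mark each leaf with probability $1/2$, and keep the marked leaves that have no marked designated neighbour. On average at least $s/2^{d+3}$ are kept. So we can remove $r=\lceil s/2^{d+3}\rceil$ cells in such a way that the remainder is connected and meets every line through a removed cell.

The adjacency graph of the array has degree below $dP$, so there are at most $P^d(\mathrm edP)^{s-r}$ choices for the remainder. The Loomis–Whitney inequality [17] states that a set of cells whose $d$ projections along the axes each have size at most $s$ has at most $s^{d/(d-1)}$ cells. Given the remainder, this bounds the number of candidates for the removed cells. The expected number of connected stopping sets of size $s$ is thus at most

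$$P^d(\mathrm edM)^{s-r}\Big(\frac{\mathrm eMs^{d/(d-1)}}{rP}\Big)^r\le P^d\Big(\frac{Cs^{1/(d-1)}}P\Big)^r$$

for a constant $C$. Choose $\alpha$ so that the last base is at most $1/2$ for $s\le\alpha P^{d-1}$. The terms with $s>\sqrt P$ then have negligible sum. For $s\le\sqrt P$ the base is $O(P^{-1/2})$, so a large $s_0$ suffices. ■

**Theorem 12:** Consider the line code with $(d,t)\ne(2,1)$.

(a) If $(c-M)/\omega\to\infty$ and $M$ is bounded away from zero, then

$$\mathbb P(\text{failure})=(1+o(1))\,\frac{M^{(t+1)^d}}{((t+1)!)^d}\,P^{\,d(t+1)-(t+1)^d}.$$

(b) If $d\ge3$ and $(c-M)P/\log^dP\to\infty$, then $\mathbb P(\text{failure})\to0$.

(c) If $(M-c)/\omega\to\infty$, then decoding fails w.o.p.

*Proof:* (a) By Theorem 10(a) and Lemma 11 with $A$ large, we need only consider stopping sets of bounded size $s$. By induction on the dimension, $s\ge(t+1)^d$, and each hyperplane that meets the set contains at least $(t+1)^{d-1}$ of its cells. So each coordinate takes at most $s/(t+1)^{d-1}$ values on the set. In particular, $s=(t+1)^d$ only for a box, that is, a product of $d$ sets of size $t+1$.

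The expected number of stopping sets of size $s$ is therefore $O(P^{-s(1-d/(t+1)^{d-1})})$. Since $d<(t+1)^{d-1}$, boxes dominate. Their expected number is $\prod_i\binom{P_i}{t+1}p^{(t+1)^d}$, which has the stated asymptotics. The union of two distinct boxes is a larger stopping set, so Bonferroni's inequality gives the matching lower bound.

(b) Inequality (2) and Lemma 4 use $\omega\to0$, but not $\epsilon/\omega\to\infty$. With $F=1$, Lemma 4 gives

$$\mathbb E_Ba_{j+1}(e,B)\le O(\eta(e,B))+\frac{\lambda}{(d-1)P}\sum_{f\in I}\mathbb E_{B'}a_j(f,B').$$

Start from a cell $e_0$, with $B_0$ consisting of one of its lines, and iterate. The weights are dominated by those of a random walk $e_0,e_1,\dots$. At each step the walk picks a uniform direction other than the previous one and redraws that coordinate uniformly. Thus

$$\mathbb P(e_0\in S_\infty\mid e_0\in S)=O\Big(\sum_{i\ge0}\lambda^i\,\mathbb E\,\eta(e_i,B_i)\Big),$$

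where $B_i$, for $i\ge1$, consists of the lines through $e_0,\dots,e_{i-1}$.

Each cell of $J$ at step $i$ lies on a line through $e_i$ and on a different line through an earlier $e_k$. Such an $e_k$ differs from $e_i$ in at most two coordinates, and it accounts for at most $d^2$ cells. Except with probability $O(\mathrm e^{-\Omega(i-k)})$, every coordinate is redrawn between steps $k$ and $i$. In that case the two cells agree in $d-2$ coordinates with probability $O(P^{2-d})$. Hence $\mathbb E|J|=O(1+iP^{2-d})$, and

$$\mathbb P(e_0\in S_\infty\mid e_0\in S)=O\Big(\ell^{d-1}\Big(\frac1{\epsilon P}+\frac1{\epsilon^2P^{d-1}}\Big)\Big)=o(1).$$

By Markov's inequality, $|S_\infty|\le\alpha P^{d-1}$ with probability $1-o(1)$. Lemma 11 and the count in (a) exclude every stopping set of that size with probability $1-o(1)$.

(c) This is Theorem 10(b). ■

For FFAST in this regime, with $t=1$ and $d\ge3$, part (a) gives a failure probability asymptotic to $2^{-d}M^{2^d}P^{2d-2^d}$. This is $\Theta(1/K)$ for $d=3$ and smaller by a power of $K$ for $d\ge4$. We do not prove a converse on the finer scale of part (b).

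### B. Very-sparse regime

**Theorem 13:** For the hyperplane code with $(d,t)\ne(2,1)$, the failure probability tends to zero if $(c-M)/\omega\to\infty$, and to one if $(M-c)/\omega\to\infty$.

*Proof:* By Theorem 10, it suffices to exclude stopping sets of size $s\le\alpha P$ for some constant $\alpha>0$. On such a set each coordinate takes at most $k=\lfloor s/(t+1)\rfloor$ values. The expected number of these sets is at most

$$\binom Pk^d\binom{k^d}sp^s\le\Big(C\,(s/P)^{\,d-1-d/(t+1)}\Big)^s.$$

The exponent $d-1-d/(t+1)$ is positive, so the sum over $1\le s\le\alpha P$ is $o(1)$ when $\alpha$ is small. ■

Theorems 12 and 13 also hold for exactly $K$ uniformly placed errors, which is the model of [1], with $M=K\Delta/|E|$. Such a pattern can be coupled w.o.p. between the independent patterns with parameters $(M\pm\ell/\sqrt n)_+$. Failure is an increasing event, and $\ell/\sqrt n=o(\epsilon)$ in every case.
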